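# A Short Convergence Proof for Inertial Proximal Extragradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Wang, Wang and He proposed two inertial proximal extragradient algorithms, DEGA and OEGA, for minimizing the sum of a smooth and a nonsmooth convex function. We give a short proof of their convergence theorems. For DEGA, the proof applies one inequality twice, first at the current iterate and then at a minimizer. It needs neither monotone inertial parameters nor the original condition coupling them to the step sizes. A change in the remainder of the same inequality handles OEGA. The argument also closes a gap in the original proofs and gives an $o(1/k)$ rate for the objective values.

**Keywords.** Extragradient method, Composite optimization, Inertial method, Bregman distance, Global convergence.

## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\}.\tag{1.1}$$

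Here $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. We assume that (1.1) has a solution, which is implicit in [12] and necessary for its conclusions. The optimal value is denoted by $F^*$.

The proximal gradient method for (1.1) is often modified in two ways. One is to extrapolate from earlier iterates, as in [4, 6, 8]. The other is to evaluate the gradient at a predicted point. This is Korpelevich's extragradient idea [7], which Nguyen et al. [10] adapted to (1.1) with two different step sizes. Yu et al. [12] combined the two modifications in a doubly-inertial algorithm (DEGA) and an overlapped variant (OEGA). Their main result, [12, Theorem 3.6], states that the iterates of DEGA converge to a solution, and [12, Theorem 4.2] is its counterpart for OEGA.

The only earlier proofs of these theorems that we know are those in [12]. They compare the two proximal steps through a third, auxiliary one, and locate the roots of a quadratic in the step size. They then build a Lyapunov function with variable coefficients from distances to a solution. As in the analysis of inertial methods for monotone inclusions [2, 3, 5], this function requires non-decreasing inertial parameters and a condition coupling them to the other constants.

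We use instead the energy $2\eta(F(x_k)-F^*)+\|x_k-x_{k-1}\|^2$, where $\eta$ is the second step size. The general plan is to show that an energy decreases and only then to study distances to a solution. It is due to Alvarez [1], and Johnstone and Moulin [6] carried it out for (1.1) with two extrapolations and one proximal step. Our contribution is Lemma 3.1, which makes the plan work for the extragradient step. Its proof keeps a Bregman term that is discarded in [12] and uses the convexity of this term along a segment. The auxiliary step, the quadratic and the variable coefficients then become unnecessary, as does the coupling condition for DEGA.

Section 2 lists the textbook facts that we use. Sections 3 and 4 treat DEGA and OEGA, respectively, and Section 5 concludes. No result of [12] is used.

## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$, and $[z,w]$ is the segment joining $z$ and $w$. For $t>0$, the point $p=\mathbf{prox}_{tg}(u)$ minimizes $g+\frac1{2t}\|\cdot-u\|^2$. It lies in $\mathbf{dom}\,g$ and is characterized by

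$$(u-p)/t\in\partial g(p).\tag{2.1}$$

The subdifferential is monotone: $\langle\zeta-\xi,y-x\rangle\ge0$ whenever $\xi\in\partial g(x)$ and $\zeta\in\partial g(y)$. We also need the usual bounds on the Bregman distance of $f$.

**Lemma 2.1** ([9, Theorem 2.1.5]). *Fix $y\in\mathbb R^n$. The convex function $D(u):=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$ satisfies*

$$\frac1{2L}\|\nabla f(u)-\nabla f(y)\|^2\le D(u)\le\frac L2\|u-y\|^2,\qquad\forall u\in\mathbb R^n.$$

## 3. Doubly-Inertial Proximal Extragradient Algorithm

### 3.1. Algorithmic framework

**Algorithm 1** (DEGA [12]). Given $x_0,x_1\in\mathbb R^n$, compute for $k\ge1$

$$\begin{aligned}
w_k&=x_k+\alpha_k(x_k-x_{k-1}), & y_k&=\mathbf{prox}_{sg}(w_k-s\nabla f(v_k)),\\
v_k&=x_k+\beta_k(x_k-x_{k-1}), & x_{k+1}&=\mathbf{prox}_{\eta g}(w_k-\eta\nabla f(y_k)).
\end{aligned}$$

Theorem 3.6 of [12] asserts that $\{x_k\}$ converges to a solution of (1.1) under the following hypotheses.

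**Assumption 1.** $0<s\le\min(\eta,1/L)$ and $2L\eta\le1-L^2s^2$.

**Assumption 2.** The sequence $\{\alpha_k\}$ is non-decreasing, $0<\alpha_k\le\widehat\alpha<1$, $0<\widetilde\beta\le\beta_k<1$, and there are $\bar\delta,\bar\sigma>0$ with

$$(\widehat\alpha+\bar\delta)\big(\widehat\alpha(1+\widehat\alpha)+C+\upsilon\widehat\alpha\bar\delta+\bar\sigma\big)\le\bar\delta\upsilon,\tag{3.1}$$

where

$$C=2L\eta\left(\frac{Ls(\widehat\alpha-\widetilde\beta)}{1-Ls}\right)^2,\qquad \upsilon=1-2L\eta\left(\frac1{1-Ls}-\frac s\eta\right)^2.$$

We shall use only the following immediate consequences of these assumptions:

$$0<s\le\eta<\frac1{2L},\qquad 0\le\alpha_k\le\widehat\alpha<1,\qquad 0\le\beta_k\le1.\tag{3.2}$$

### 3.2. Convergence analysis

The key lemma concerns a single extragradient step from arbitrary points $w$ and $v$.

**Lemma 3.1.** *Let $0<s\le\eta\le1/(2L)$ and $w,v\in\mathbb R^n$, and set*

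$$y=\mathbf{prox}_{sg}(w-s\nabla f(v)),\qquad x=\mathbf{prox}_{\eta g}(w-\eta\nabla f(y)).$$

*Then, for every $z\in\mathbf{dom}\,g$ and every $u\in[z,w]$,*

$$2\eta\big(F(x)-F(z)\big)+\|x-z\|^2\le\|w-z\|^2+2L\eta\|v-u\|^2.\tag{3.3}$$

*Proof.* Put $a=\|w-x\|$ and $e=\|y-x\|$, and let $D$ be as in Lemma 2.1. By (2.1),

$$\xi:=\frac{w-x}\eta-\nabla f(y)\in\partial g(x),\qquad \zeta:=\frac{w-y}s-\nabla f(v)\in\partial g(y).$$

Adding $g(x)-g(z)\le\langle\xi,x-z\rangle$ to the identity $f(x)-f(z)=\langle\nabla f(y),x-z\rangle+D(x)-D(z)$ gives

$$F(x)-F(z)\le\tfrac1\eta\langle w-x,x-z\rangle+D(x)-D(z).$$

Since $2\langle w-x,x-z\rangle=\|w-z\|^2-\|x-z\|^2-a^2$ and $D(x)\le\frac L2e^2$, we obtain

$$2\eta\big(F(x)-F(z)\big)+\|x-z\|^2\le\|w-z\|^2+R,\qquad R:=L\eta e^2-a^2-2\eta D(z).\tag{3.4}$$

If $R\le0$, we are done. So suppose that $R>0$, which forces

$$a\le e\qquad\text{and}\qquad D(z)\le\tfrac L2e^2.$$

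By the monotonicity of $\partial g$,

$$e\le\|y-x+s(\zeta-\xi)\|=\left\|\left(1-\tfrac s\eta\right)(w-x)+s\big(\nabla f(y)-\nabla f(v)\big)\right\|.$$

As $a\le e$ and $s\le\eta$, the triangle inequality yields $e\le\eta\|\nabla f(y)-\nabla f(v)\|$. Now $2L\eta\le1$ and Lemma 2.1 give

$$2Le\le\|\nabla f(y)-\nabla f(u)\|+\|\nabla f(u)-\nabla f(v)\|\le\sqrt{2LD(u)}+L\|v-u\|.\tag{3.5}$$

Both $D(z)$ and $D(w)$ are at most $\frac L2(e+a)^2$, the latter because $\|w-y\|\le e+a$. By convexity, so is $D(u)$. Hence (3.5) gives $e\le a+\|v-u\|$, and

$$R\le L\eta\big(2a^2+2\|v-u\|^2\big)-a^2\le2L\eta\|v-u\|^2.\qquad\square$$

Inequality (3.4) and the comparison of $x$ with $y$ by monotonicity already occur in [10, Section 3.2]. The additional idea is to use $R>0$ to bound $D$ on the whole segment $[z,w]$.

**Theorem 3.2.** *Suppose that (3.2) holds, as it does under Assumptions 1 and 2. Then the iterates $x_k$ of Algorithm 1 converge to a solution of (1.1).*

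*Proof.* Write $d_k=\|x_k-x_{k-1}\|$ and $h_k=2\eta(F(x_k)-F^*)\ge0$. Note that $h_k$ is finite for $k\ge2$. We apply Lemma 3.1 twice, with $(w,v,x)=(w_k,v_k,x_{k+1})$.

*Step 1: testing at the current iterate.* For $k\ge2$, take $z=x_k$ and $u=x_k+\min\{\alpha_k,\beta_k\}(x_k-x_{k-1})\in[x_k,w_k]$. Then $\|w_k-z\|=\alpha_kd_k$ and $\|v_k-u\|\le(1-\alpha_k)d_k$. With $\rho:=\max\{\widehat\alpha,2L\eta\}<1$, we have

$$\alpha_k^2+2L\eta(1-\alpha_k)^2\le\rho\alpha_k+\rho(1-\alpha_k)=\rho.$$

Thus (3.3) gives

$$h_{k+1}+d_{k+1}^2\le h_k+\rho d_k^2.\tag{3.6}$$

Summing, we get $(1-\rho)\sum_{k\ge2}d_k^2\le h_2+d_2^2$. Since $\|v_k-w_k\|\le d_k$, it follows that

$$\delta_k:=2d_k^2+\|v_k-w_k\|^2\quad\text{is summable.}\tag{3.7}$$

*Step 2: testing at a solution.* Let $z$ be any solution, take $u=w_k$, and put $\phi_k=\|x_k-z\|^2$ and $p_k=[\phi_k-\phi_{k-1}]_+$. Expanding the square gives

$$\|w_k-z\|^2=\phi_k+\alpha_k(\phi_k-\phi_{k-1})+\alpha_k(1+\alpha_k)d_k^2,$$

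so (3.3) implies

$$h_{k+1}+\phi_{k+1}-\phi_k\le\widehat\alpha p_k+\delta_k,\qquad k\ge1.\tag{3.8}$$

We finish with the classical argument of [1, 2, 11]. By (3.8), $p_{k+1}\le\widehat\alpha p_k+\delta_k$, and hence $(1-\widehat\alpha)\sum_{k=1}^Np_k\le p_1+\sum_{k\ge1}\delta_k$ for every $N$. Thus $\{p_k\}$ is summable. The sequence $\phi_k-\sum_{j=1}^kp_j$ is non-increasing and bounded below, so $\{\phi_k\}$ converges. Summing (3.8) also shows that $\sum_{k\ge2}h_k<\infty$.

Therefore $\{x_k\}$ is bounded and $F(x_k)\to F^*$. Let $\bar x$ be a cluster point. It is a solution because $F$ is lower semicontinuous, so we may take $z=\bar x$. Then $\|x_k-\bar x\|$ converges and has a subsequence tending to zero. Hence $x_k\to\bar x$. $\square$

**Remark 3.3.** For $k\ge2$, the energy $h_k+d_k^2$ is summable and, by (3.6), non-increasing. It is therefore $o(1/k)$, and so $F(x_k)-F^*=o(1/k)$. A sublinear rate was left open in [12, Section 5.2].

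**Remark 3.4.** The bound (3.22) in [12] uses $(\alpha_k-\beta_k)^2\le(\widehat\alpha-\widetilde\beta)^2$, which does not follow from Assumption 2. For example, Assumptions 1 and 2 hold for

$$L=1,\quad s=\eta=\tfrac25,\quad \alpha_k=\widehat\alpha=\widetilde\beta=\tfrac14,\quad \beta_k=\bar\delta=\tfrac34,\quad \bar\sigma=\tfrac1{20},$$

but the coefficient required to be negative in [12, (3.24)] equals $7/180$. Similarly, the proof of [12, Theorem 4.2] uses $\widetilde\beta$ as an upper bound for $\beta_k$. Theorem 3.2 above and Theorem 4.3 below show that both statements are nevertheless true under their printed parameter assumptions.

## 4. Overlapped Inertial Proximal Extragradient Algorithm

### 4.1. Algorithmic framework

**Algorithm 2** (OEGA [12]). Given $x_0,x_1,w_0\in\mathbb R^n$, run Algorithm 1 with the definition of $v_k$ replaced by

$$v_k=w_k+\beta_k(w_k-w_{k-1}).$$

For $k\ge2$, substituting the formulas for $w_k$ and $w_{k-1}$ gives

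$$v_k-x_k=(\alpha_k+\beta_k+\alpha_k\beta_k)(x_k-x_{k-1})-\alpha_{k-1}\beta_k(x_{k-1}-x_{k-2}).\tag{4.1}$$

The hypotheses of [12, Theorem 4.2] are Assumption 1 and the following.

**Assumption 3.** Assumption 2 holds with $C$ replaced by $4L\eta\big(\frac{Ls\widetilde\beta}{1-Ls}\big)^2\big((1+\widehat\alpha)^2+\widehat\alpha^2\big)$.

### 4.2. Convergence analysis

Besides (3.2), we need just one consequence of these hypotheses.

**Lemma 4.1.** *Assumptions 1 and 3 imply $\widehat\alpha<1/3$.*

*Proof.* Since $Ls\le L\eta\le\frac12$, we have $\frac s\eta\le1\le\frac1{1-Ls}\le1+2Ls\le1+\frac s\eta$. Hence $0\le\upsilon\le1$. Divide (3.1) by $r:=\widehat\alpha+\bar\delta$ and use $C+\bar\sigma>0$ and $r+1/r\ge2$ to get

$$\widehat\alpha(1+\widehat\alpha)<\upsilon\left(\frac{\bar\delta}r-\widehat\alpha\bar\delta\right)=\upsilon\left(1+\widehat\alpha^2-\widehat\alpha\Big(r+\frac1r\Big)\right)\le(1-\widehat\alpha)^2.$$

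This says that $3\widehat\alpha<1$. $\square$

At the endpoint $u=z$, the proof of Lemma 3.1 gives a second bound for the remainder.

**Lemma 4.2.** *In the setting of Lemma 3.1,*

$$2\eta\big(F(x)-F(z)\big)+\|x-z\|^2\le\|w-z\|^2+\tfrac16\|v-z\|^2.$$

*Proof.* We may again suppose that $R>0$ in (3.4). Put $b=\sqrt{2D(z)/L}$ and $c=\|v-z\|$. By (3.5) with $u=z$, we have $e^2\le\frac14(b+c)^2\le b^2+\frac13c^2$. Hence $R\le L\eta(e^2-b^2)\le\frac16c^2$. $\square$

**Theorem 4.3.** *Suppose that (3.2) holds with $\widehat\alpha\le1/3$, as it does under Assumptions 1 and 3. Then the iterates $x_k$ of Algorithm 2 converge to a solution of (1.1), and $F(x_k)-F^*=o(1/k)$.*

*Proof.* Define $d_k$ and $h_k$ as before, and let $k\ge2$. We have $\|w_k-x_k\|^2\le\frac19d_k^2$. By (4.1) and the Cauchy–Schwarz inequality,

$$\|v_k-x_k\|^2\le\left(\tfrac53d_k+\tfrac13d_{k-1}\right)^2\le\tfrac{10}3d_k^2+\tfrac23d_{k-1}^2.$$

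Lemma 4.2 with $z=x_k$ therefore gives $h_{k+1}+d_{k+1}^2\le h_k+\frac23d_k^2+\frac19d_{k-1}^2$. In terms of $E_k:=h_k+d_k^2+\frac19d_{k-1}^2\ge0$, this reads

$$E_{k+1}\le E_k-\tfrac29d_k^2.$$

Thus $\sum d_k^2<\infty$, and (3.7) holds because $\|v_k-w_k\|\le2d_k+\frac13d_{k-1}$.

Step 2 of the proof of Theorem 3.2 uses no property of $v_k$ other than (3.7). It applies unchanged and shows that $\{x_k\}$ converges to a solution and that $\sum_{k\ge2}h_k<\infty$. Finally, $\{E_k\}$ is non-increasing and summable, so $h_k\le E_k=o(1/k)$. $\square$

## 5. Conclusions

Both convergence theorems of [12] follow from an estimate for one extragradient step, tested at the current iterate and at a solution. When $0<s\le\eta<1/(2L)$ and $\beta_k\in[0,1]$, DEGA converges for every nonnegative sequence $\{\alpha_k\}$ with $\sup_k\alpha_k<1$, and OEGA converges for every sequence $\{\alpha_k\}$ in $[0,1/3]$. In both cases the objective error is $o(1/k)$. We do not claim that the constants $1/(2L)$ and $1/3$ are sharp.

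## References

[1] F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM Journal on Control and Optimization*, 38:1102–1119, 2000.

[2] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

[3] M. M. Alves and R. T. Marcavillaca. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138, 2018.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[5] R. I. Boţ and E. R. Csetnek. A hybrid proximal-extragradient algorithm with inertial effects. arXiv:1407.0214, 2014.

[6] P. R. Johnstone and P. Moulin. Local and global convergence of a general inertial proximal splitting scheme for minimizing composite functions. *Computational Optimization and Applications*, 67:259–292, 2017.

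[7] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

[8] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. arXiv:1503.03703, 2015.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, Boston, 2004.

[10] T. P. Nguyen, E. Pauwels, E. Richard, and B. W. Suter. Extragradient method in optimization: Convergence and complexity. *Journal of Optimization Theory and Applications*, 176:137–162, 2018. arXiv:1609.08177.

[11] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[12] J. Yu, Z. Wang, Q. Wang, and H. He. Inertial proximal extragradient algorithms for nonsmooth composite optimization. *Optimization Eruditorum*, 2(2):97–115, 2025.
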